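# Bayesian semiparametric causal inference beyond the product rate: A sharp three-rate theorem for treatment effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bernstein–von Mises theorems for doubly robust estimation of the average treatment effect require the product of two nuisance rates to be $o(n^{-1/2})$. We show that there is a third rate, and that any two of the three suffice. The third rate is $\sqrt{\kappa/n}$, where $\kappa$ measures, in units of information, how far one mechanism departs from its prior and how strongly it depends on the rest of the data distribution. For a fixed truth, $\kappa$ is bounded by a negative log prior mass. Given any pair of nuisance priors, we construct a posterior that contracts at rate $n^{-1/2}+\rho$, where $\rho$ is the product of the two smallest rates. When $\rho=o(n^{-1/2})$, its credible intervals have asymptotically exact frequentist coverage, even if one nuisance posterior is inconsistent. It is efficient if both are consistent. The procedure needs to know none of the rates. For every triple of rates, $\rho$ is minimax optimal up to a factor $\sqrt{\log n}$. When one nuisance is not learned, the threshold for root-$n$ inference is exact.

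## 1 Introduction

Estimating an average treatment effect (ATE) from observational data involves two unknown mechanisms, one that assigns treatment and one that generates outcomes. Doubly robust methods fit both, and their bias is bounded by the product $\varepsilon_m\varepsilon_e$ of the errors in the outcome regression and the propensity score (Robins et al., 1994; Chernozhukov et al., 2018). Bayesian counterparts have been obtained by adjusting the prior or correcting the posterior (Ray and van der Vaart, 2020; Breunig et al., 2025; Yiu et al., 2025).

Our starting point is the doubly robust debiased Bayesian (DRDB) procedure of Sert, Chakrabortty and Bhattacharya (2025), which accepts arbitrary nuisance posteriors. Their Theorem 2 gives a Bernstein–von Mises (BvM) theorem when both models are correct and $\varepsilon_m\varepsilon_e=o(n^{-1/2})$. When only one model is correct, it gives contraction at that model's rate, without a coverage guarantee.

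The product cannot be improved if nothing is known beyond the two errors (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). Under further conditions, calibration and balancing replace it by the square of one error (van der Laan et al., 2024; Gu et al., 2026). Either way, some nuisance must be learned faster than $n^{-1/4}$.

The bias is large only if the errors in the two mechanisms are aligned, and alignment requires shared information. We measure that information by a third rate $\varepsilon_I$, and construct a posterior whose bias is governed by

$$\rho=\min\{\varepsilon_m\varepsilon_e,\ \varepsilon_m\varepsilon_I,\ \varepsilon_e\varepsilon_I\}.$$

The three rates are defined for every law of the truth. That law may be a point mass, it may differ from the prior, and it may make the mechanisms dependent. The posterior is consistent if any one rate vanishes, and it gives valid root-$n$ inference if any two have product $o(n^{-1/2})$ (Theorems 1 and 2). A lower bound matches $\rho$ up to a logarithm over the whole range of the three rates (Theorem 3).

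For example, suppose the propensity score is learned at rate $n^{-1/10}$ and the outcome model is wrong. The DRDB guarantee is contraction at rate $n^{-1/10}$, and a squared error is of order $n^{-1/5}$. Our intervals have exact asymptotic coverage and root-$n$ length whenever the information $n\varepsilon_I^2$ is $o(n^{1/5})$. If it is of larger order than $n^{1/5}$, no estimator can guarantee the root-$n$ rate.

Section 2 gives the setup and Section 3 the procedure. Section 4 states the results and compares them with earlier work. Section 5 contains two examples, and Section 6 concludes. All proofs are in the Supplement.

## 2 Setup and preliminary causal assumptions

### 2.1 Data and notation

The data $\mathcal D$ are $n$ independent copies $Z_i=(X_i,T_i,Y_i)$ of $(X,T,Y)\sim P$. The covariate $X$ lies in a standard Borel space, $T\in\{0,1\}$ is the treatment, and $Y=Y(T)\in\mathbb R$ is the outcome. Write $e(x)=P(T=1\mid X=x)$ and $m(x,t)=E_P(Y\mid X=x,T=t)$.

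We index the outcome and treatment mechanisms by $j\in\{m,e\}$ and write $j'$ for the other index. With $\mathcal F_i=\sigma(Z_1,\dots,Z_i)$, the following notation treats them together.

| $j$ | response $A_i^j$ | preceding data $\mathcal G_i^j$ | conditional mean $\mu_i^j$ |
|---|---|---|---|
| $e$ | $T_i$ | $\sigma(\mathcal F_{i-1},X_i)$ | $e(X_i)$ |
| $m$ | $Y_i$ | $\sigma(\mathcal F_{i-1},X_i,T_i)$ | $m(X_i,T_i)$ |

We write $\mathrm{KL}$ for Kullback–Leibler divergence and $I(\cdot\,;\cdot)$ for mutual information.

### 2.2 Identification and nuisance models

**Assumption 1 (Causal assumptions).** The potential outcomes $\{Y(0),Y(1)\}$ are independent of $T$ given $X$. For a known $\ell\in(0,3/16]$, we have $\ell\le e\le1-\ell$.

**Assumption 2 (Moments).** After a known rescaling, $E(Y^4\mid X,T)\le1$ and $\mathrm{Var}(Y\mid X,T)\ge\ell$.

Let $\mathcal P$ be the class of such laws. The ATE is $\Delta^\dagger=E_P\{m(X,1)-m(X,0)\}$. Constants $C$ depend only on $\ell$. Everything else, including the covariate space and the priors, may change with $n$.

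The analyst supplies two jointly measurable models, whose members satisfy the bounds above:

- conditional outcome densities $f_\theta(y\mid x,t)$, with means $m_\theta$ and prior $\Pi_m$;
- propensity scores $e_\theta$, with prior $\Pi_e$.

Neither model need contain the truth. Let $\Pi_j(\cdot\mid\mathcal G)$ be the ordinary posterior based on the responses $A^j$ contained in $\mathcal G$. Where Bayes' formula is undefined, set it equal to the prior. Let $\mu_i^j(\theta)$ be the conditional mean under $\theta$, and define the predictive mean

$$\bar\mu_i^j=\int\mu_i^j(\theta)\,\Pi_j(d\theta\mid\mathcal G_i^j).$$

Finally, $P_{-j}$ denotes the covariate law together with mechanism $j'$, and $P_\theta$ is $P$ with mechanism $j$ replaced by the model member $\theta$.

## 3 Methodology

**Motivation.** We process the observations in order. After seeing $X_i$, we issue a forecast

$$(\hat e_i,\hat m_i(0),\hat m_i(1))\in[\ell,1-\ell]\times[-1,1]^2.$$

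Put $\hat\mu_i^e=\hat e_i$ and $\hat\mu_i^m=\hat m_i(T_i)$, with residuals $R_i^j=A_i^j-\hat\mu_i^j$. With $\alpha(t,p)=t/p-(1-t)/(1-p)$, the doubly robust score is

$$\phi_i=\hat m_i(1)-\hat m_i(0)+\alpha(T_i,\hat e_i)R_i^m.$$

For each candidate $\theta$, define

$$d_i^m(\theta)=\frac{m_\theta(X_i,1)-\hat m_i(1)}{\hat e_i}+\frac{m_\theta(X_i,0)-\hat m_i(0)}{1-\hat e_i},\qquad d_i^e(\theta)=\alpha(T_i,\hat e_i)-\alpha(T_i,e_\theta(X_i)).$$

Write $d_i^j$ for the same expressions with the true $m$ or $e$. A direct calculation shows that the conditional bias of the score has two representations:

$$b_i:=E(\phi_i\mid\mathcal G_i^e)-\{m(X_i,1)-m(X_i,0)\}=E(d_i^mR_i^e\mid\mathcal G_i^e)=E(d_i^eR_i^m\mid\mathcal G_i^e).\tag{1}$$

Thus, if $\theta$ were the true value of either mechanism, the observable terms $d_i^j(\theta)R_i^{j'}$ would track the bias. We tilt each posterior toward the candidates for which these terms have accumulated, and choose the next forecast to stop the accumulation.

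### 3.1 Debiasing by tilted posteriors

**Tilting step.** Let

$$F(x,r)=\frac{1+xr+x^2r^2/2}{1+2x^2},\qquad\psi(x)=\frac{x}{1+2x^2}.$$

For fixed $r$, the function $F(\cdot,r)$ is positive and bounded. Let $\pi$ give mass $2^{-k-1}$ to each of the points $\lambda=\pm2^k/\sqrt n$, $k\ge1$. With the $\mathcal F_{i-1}$-measurable weights $h_i$ of Section 3.2, set

$$L_i^j(\theta,\lambda)=\prod_{l\le i}F\big(\lambda h_ld_l^j(\theta),R_l^{j'}\big),\qquad \nu_i^j(d\theta,d\lambda)\propto L_{i-1}^j(\theta,\lambda)\,\Pi_j(d\theta\mid\mathcal G_i^{j'})\,\pi(d\lambda),$$

where $\nu_i^j$ is normalized to be a probability measure. We also keep the products

$$G_i^j=\prod_{l\le i}\int F\big(\lambda h_ld_l^j(\theta),R_l^{j'}\big)\,d\nu_l^j,\qquad H_i^j=\prod_{l\le i}F\big((\bar\mu_l^j-\hat\mu_l^j)/8,\ R_l^j\big).$$

Empty products equal one. The product $G^j$ grows if the tilted posterior detects bias. The product $H^j$ grows if our forecasts are less accurate than the predictive means.

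**Forecasting step.** Define

$$\Gamma_i^j=H_{i-1}^j\,\psi\big((\bar\mu_i^j-\hat\mu_i^j)/8\big)+G_{i-1}^{j'}\int\psi\big(\lambda h_id_i^{j'}(\theta)\big)\,d\nu_i^{j'}.$$

The quantity $\Gamma_i^m$ depends on $T_i$, and we write $\Gamma_i^m(t)$ for its value at $T_i=t$. Given $\mathcal G_i^e$, the vector $\Gamma=(\Gamma_i^e,\Gamma_i^m(0),\Gamma_i^m(1))$ is a known continuous function of the forecast $q$. We choose the forecast so that

$$(p-\hat e_i)\Gamma_i^e\le0,\qquad(u-\hat m_i(t))\Gamma_i^m(t)\le0\tag{2}$$

for all $p\in[\ell,1-\ell]$, $u\in[-1,1]$ and $t\in\{0,1\}$.

Such a forecast exists. By Brouwer's theorem, the map sending $q$ to the projection of $q+\Gamma(q)$ onto the forecast box has a fixed point, and every fixed point satisfies (2). The fixed points form a compact set. We take its lexicographically smallest element, which is a measurable choice.

### 3.2 The posterior for the ATE

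**Weighting step.** Under misspecification the forecasts need not converge, so we stabilize the variance of the scores. Let $\bar\phi_i$ be the mean of $\phi_1,\dots,\phi_i$, truncated to $[-2,2]$, with $\bar\phi_0=0$. Starting from $v_1=1$, put

$$h_i=\max(v_i,\ell/2)^{-1/2},\qquad s_i=(\phi_i-\bar\phi_{i-1})^2,\qquad v_{i+1}=v_i+n^{-1/2}(s_i-v_i).\tag{3}$$

**Posterior construction.** Following Sert et al. (2025), we model a summary statistic in place of the full data. The working likelihood $\sum h_i\phi_i\sim N(\Delta\sum h_i,\,n)$ and a flat prior give

$$\Pi_\Delta=N(\hat\Delta,\hat c^2),\qquad\hat\Delta=\frac{\sum_ih_i\phi_i}{\sum_ih_i},\qquad\hat c=\frac{\sqrt n}{\sum_ih_i}.\tag{4}$$

**Algorithm 1.** Perform the following steps for $i=1,\dots,n$, and then return (4).

1. Compute $h_i$ and read $X_i$.
2. Choose the forecast satisfying (2).
3. Read $(T_i,Y_i)$ and record $\phi_i$.
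4. Update $v_i$, the two posteriors, and $L^j,G^j,H^j$.

**Remark 1 (Origins of the ingredients).** Rule (2) is a form of defensive forecasting (Vovk et al., 2005). The numerator of $F$ comes from Catoni (2012), and mixing over $\lambda$ follows Koolen and van Erven (2015). Sequential scores with stabilizing weights were used by Luedtke and van der Laan (2016). The use of mutual information to bound a bias is due to Russo and Zou (2016).

## 4 Theory

### 4.1 The three rates

Let $Q$ be any probability law on $\mathcal P$. We write $E_Q$ for expectation when $P\sim Q$ and the data are then sampled from $P$. The procedure does not use $Q$. A fixed truth corresponds to a point mass, which we denote by $P$.

The two *nuisance rates* are given by

$$\varepsilon_j(Q)^2=\frac1n+\frac1n\sum_{i=1}^nE_Q(\bar\mu_i^j-\mu_i^j)^2,\qquad j\in\{m,e\}.$$

For the third, let

$$\kappa_j(Q)=\inf\big\{I(\theta;P_{-j})+\mathrm{KL}(\mathrm{Law}(\theta)\,\|\,\Pi_j)\big\}.\tag{5}$$

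The infimum is over joint laws of $(P,\theta)$ with $P\sim Q$ and $E\,\mathrm{KL}(P\|P_\theta)\le n^{-2}$. It is infinite if there is no such law. The *information rate* is given by

$$\varepsilon_I(Q)^2=\frac{1+\min\{\kappa_m(Q),\kappa_e(Q)\}}{n}.$$

Let $\rho(Q)$ be the product of the two smallest of the three rates, and let $\varepsilon_*=\min(\varepsilon_m,\varepsilon_e)$.

**Remark 2 (Reading the rates).** The first term of (5) charges for dependence between the mechanisms, and the second for a wrong prior. For a fixed truth,

$$\kappa_j(P)\le-\log\Pi_j\{\theta:\mathrm{KL}(P\|P_\theta)\le n^{-2}\}.$$

The nuisance rates are controlled by the usual prior mass condition. For every $\delta\ge0$,

$$\varepsilon_j(P)^2\le\frac1n+4\delta^2-\frac4n\log\Pi_j\{\theta:\mathrm{KL}(P\|P_\theta)\le\delta^2\}.\tag{6}$$

This is the bound of Barron (1987), and it also follows from Lemma S3.

### 4.2 Main results

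The first result bounds the accumulated bias $B_n=\sum_ih_ib_i$.

**Theorem 1 (Three-rate bound).** *For every $n$, every pair of priors and every law $Q$ on $\mathcal P$,*

$$\frac{E_Q|B_n|}{n}\le C\rho(Q)+C\varepsilon_*(Q)\sqrt{\frac{\log\{4/\varepsilon_*(Q)\}}{n}}.$$

The last term is always $O(n^{-1/2})$, and it is $o(n^{-1/2})$ when $\varepsilon_*\to0$.

Let $\phi_i^\dagger$ be the score computed with the true $m$ and $e$. Its variance $V$ is the semiparametric efficiency bound. At a given truth $P$, we measure the coverage error and the distance to the efficient Gaussian limit by

$$\mathsf K_n(P)=\sup_x\Big|P\big\{(\hat\Delta-\Delta^\dagger)/\hat c\le x\big\}-\Phi(x)\Big|,\qquad \mathsf T_n(P)=E_P\,d_{\mathrm{TV}}\Big(\Pi_\Delta,\ N\big(\tfrac1n\textstyle\sum_i\phi_i^\dagger,\ \tfrac Vn\big)\Big).$$

The frequentist coverage at $P$ of any equal-tailed credible interval is within $2\mathsf K_n(P)$ of its nominal level.

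**Theorem 2 (Main result for the ATE).** *Let $Q_n$ be any sequence of laws on $\mathcal P$.*

*(a) If $\sqrt n\,\rho(Q_n)\to0$, then $\int\mathsf K_n\,dQ_n\to0$.*

*(b) If in addition $\varepsilon_m(Q_n)\to0$ and $\varepsilon_e(Q_n)\to0$, then the efficient BvM theorem holds: $\int\mathsf T_n\,dQ_n\to0$.*

*(c) In all cases $E_P(n\hat c^2)\le C$ for every $P\in\mathcal P$, and for every $M_n\to\infty$,*

$$E_{Q_n}\Pi_\Delta\big\{|\Delta-\Delta^\dagger|>M_n(n^{-1/2}+\rho(Q_n))\big\}\to0.$$

The coverage error in (a) is computed separately at each truth before averaging. Overcoverage at some truths therefore cannot offset undercoverage at others. This yields a statement that does not mention $Q$.

**Corollary 1 (Failures are exponentially rare).** *Let $\tau>0$, and let $k_n\ge1$ and $\eta_n$ satisfy $k_n\eta_n^2\to0$. For all large $n$, both $j$ and every $P\in\mathcal P$,*

$$\Pi_j\big\{\theta:\ \varepsilon_*(P_\theta)\le\eta_n,\ \mathsf K_n(P_\theta)>\tau\big\}\le2\exp(-k_n).$$

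The next theorem shows that the bound cannot be substantially improved for any triple of rates.

**Theorem 3 (Optimality).** *There are absolute constants $c,C_0>0$ with the following property. Let $r_m,r_e,r_I\in(0,1]$, let $\rho$ be the product of the two smallest, and put $\bar r=\max(r_m,r_e)$. Suppose $\sqrt n\,\rho\ge C_0$. Then there are a finite covariate space, priors $\Pi_m,\Pi_e$, and laws $Q_0,Q_1$ on $\mathcal P$ with binary outcomes, whose three rates are at most $r_m,r_e,r_I$, such that every estimator $\tilde\Delta$ satisfies*

$$\max_{k\in\{0,1\}}\int P\bigg\{|\tilde\Delta-\Delta^\dagger|\ge\frac{c\,\rho}{\sqrt{\log(n\rho^2/\bar r^2)}}\bigg\}\,dQ_k(P)\ge\frac14.$$

**Remark 3 (Exact threshold).** The logarithm is at most $\log n$, since $\rho\le\bar r$. If one nuisance is not learned, so that $\bar r\asymp1$, the lower bound is of larger order than $n^{-1/2}$ whenever $\sqrt n\rho\to\infty$. In that case the threshold in Theorem 2(a) has no logarithmic gap.

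### 4.3 Comparison with alternative debiasing strategies

Keeping only the term $\varepsilon_m\varepsilon_e$ and taking $Q_n$ to be a point mass gives both conclusions of Theorem 2 of Sert et al. (2025) for our posterior. Their assumptions differ from ours in two respects. They allow unbounded regression functions, and they measure error by a single posterior draw on a training fold. The second difference is inessential for this term. Its proof, and that of Lemma S4, never use that $\bar\mu_i^j$ is a posterior mean, so on a test fold their draws may take its place. The other two terms of $\rho$, and coverage under misspecification, have no counterpart in their theorem. Section 5.2 shows that DRDB does not satisfy Theorem 2(a).

Inference with one inconsistent nuisance has been developed by Benkeser et al. (2017), van der Laan et al. (2024) and Bonvini et al. (2024). These results need one error to be $o(n^{-1/4})$, together with conditions on regressions given the fitted values. Gu et al. (2026) avoid the latter conditions and obtain an approximation error plus a squared stochastic error. Gu (2026) and Hu and Simchi-Levi (2026) determine the corresponding risk with two learners in the partially linear model. Wang and Shah (2020) and Liu et al. (2023) treat sparse models.

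At a fixed truth, (6) gives $\varepsilon_*\le C\varepsilon_I$ when (5) is bounded by prior mass, and our bound then has this known squared form. We claim no better order there. The new regime is $\varepsilon_I\ll\varepsilon_*$, where $\rho$ is smaller than the square of either nuisance rate. Higher-order corrections (Robins et al., 2008; Chernozhukov and Shi, 2026) can also pass $n^{-1/4}$, provided a working space captures the nuisance errors. Our results use no such space and allow any covariate law.

The closest precedent for the third rate is the observation that independent high-dimensional priors express a belief in little confounding (Robins and Ritov, 1997; Linero, 2024). Ritov et al. (2014) show that when a uniformly root-$n$ consistent estimator exists, the posterior inherits that rate with prior probability one. They also warn that the excluded set may contain the cases of interest. Theorems 1 and 3 determine the price of moving into that set, as a function of the information required to get there.

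## 5 Examples

### 5.1 Sparse treatment assignment with shared terms

Let $X\in\mathbb R^p$, let $\mathcal B\subset\mathbb R$ be finite, and put $M=p|\mathcal B|\ge2$. Consider

$$e_\theta(x)=\ell+(1-2\ell)\,\mathrm{expit}\Big(\sum_{k=1}^s\beta_kx_{J_k}\Big),$$

with the $s$ pairs $(J_k,\beta_k)$ independent and uniform under $\Pi_e$. By (6), $\varepsilon_e^2\le(1+4s\log M)/n$ at every member of the model.

Suppose that $r\ge1$ of the true pairs, the covariate law and the outcome mechanism are chosen jointly in an arbitrary way. The remaining pairs are independent of these choices and follow the prior. Then $\kappa_e\le r\log M$. Whatever outcome model is fitted, Theorem 2(a) applies if

$$rs\log^2M=o(n).$$

For $r=s$ this covers every truth in the model, under the familiar condition $s\log M=o(\sqrt n)$. For smaller $r$ it allows much denser models. If $\log M=O(\log n)$, one may take $s=n^{3/4}$ and $r=n^{1/5}$.

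### 5.2 Why a single posterior draw is not enough

Let $X$ be uniform on $n^2$ points, and let $e(x)=1/2+a\omega_x$ with $a=n^{-1/5}$. The signs $\omega_x$ are independent and uniform under both $\Pi_e$ and $Q$. Let $Y$ be Bernoulli$(1/2)$ and independent of $(X,T)$, so that $\Delta^\dagger=0$. Let $\Pi_m$ be concentrated on the wrong Bernoulli model with $m(\cdot,0)=1/2$ and $m(\cdot,1)=1/4$. Then $\rho=O(n^{-7/10})$, and Theorem 2(a) applies.

A draw $\underline e$ from the training posterior is independent of $e$ outside at most $n$ points. Hence

$$\int(e/\underline e)\,dP_X=(1-4a^2)^{-1}+O_P(n^{-1}).$$

The DRDB posterior, with $P(T=1)$ estimated by a sample proportion, is therefore centered at $a^2/(1-4a^2)+O_P(n^{-1/2})$. Its spread is $O_P(n^{-1/2})$, so its coverage tends to zero.

## 6 Concluding discussion

The product-rate condition is one of three sufficient conditions of the same form. The information shared by the two mechanisms can take the place of either nuisance rate, and a single posterior adapts to the best pair.

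For a nondegenerate $Q$, the guarantee holds at most truths under $Q$, and Theorem 3 shows that it cannot hold at all truths with the same nuisance rates. The procedure also depends on the order of the data and requires tilted posterior expectations at every step. It is much more expensive than DRDB, and we have not studied it numerically. Whether the logarithm in Theorem 3 can be gained by some estimator remains open.

# Supplement

Section S1 states four lemmas, Section S2 proves the main results, and Section S3 proves the lemmas.

## S1 Preliminary results

Throughout we use $h_i\le(2/\ell)^{1/2}$ and $E_P\{(R_i^j)^2\mid\mathcal G_i^j\}\le4$. The function $\log(1+z+z^2/2)-z+z^2/2$ vanishes at zero, and its derivative has the sign of $z$. Therefore

$$\log F(x,r)\ge xr-x^2(r^2/2+2).\tag{S.1}$$

**Lemma S1 (Properties of the forecasts).** *For every $P\in\mathcal P$ and both $j$, we have $E_PG_n^j\le2$ and*

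$$\sum_iE_P(\hat\mu_i^j-\mu_i^j)^2\le\sum_iE_P(\bar\mu_i^j-\mu_i^j)^2+16\log2.$$

For the next two lemmas, fix $j$ and a joint law of $(P,\theta)$, and put $\zeta=P_{-j}$. We compare two ways of generating the data.

- Under $\mathbb Q$, the pair $(P,\theta)$ has the given law, and the data are then sampled from $P$.
- Under $\mathbb S$, the variable $\zeta$ keeps its law, $\theta\sim\Pi_j$ is independent of $\zeta$, and the data are sampled from $P_\theta$.

The second definition makes sense because $(\theta,\zeta)$ determines $P_\theta$. Let

$$\mathcal K=I(\theta;\zeta)+\mathrm{KL}(\mathrm{Law}(\theta)\|\Pi_j)+nE\,\mathrm{KL}(P\|P_\theta).$$

**Lemma S2 (Tilting identity).** $E_{\mathbb S}\big\{\int L_n^j(\theta,\lambda)\,\pi(d\lambda)\big/G_n^j\big\}=1$.

**Lemma S3 (Information bounds).** *Let $\tilde\mu_i=E_{\mathbb Q}(A_i^j\mid\zeta,\mathcal G_i^j)$.*

*(i) As laws of $(\theta,\zeta,\mathcal D)$, the two measures satisfy $\mathrm{KL}(\mathbb Q\|\mathbb S)\le\mathcal K$.*

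*(ii) $E_{\mathbb Q}\{\mu_i^j-\mu_i^j(\theta)\}^2\le4E\,\mathrm{KL}(P\|P_\theta)$.*

*(iii) $\sum_iE_{\mathbb Q}(\tilde\mu_i-\bar\mu_i^j)^2\le4\mathcal K$.*

To obtain (6), fix $P$ and draw $\theta$ from the prior restricted to the set in (6). Then $\tilde\mu_i=\mu_i^j$, and (iii) gives the claim.

**Lemma S4 (Normal approximation).** *For every $P\in\mathcal P$, $E_P(n\hat c^2)\le C$. If $P_n\in\mathcal P$ satisfy $\varepsilon_*(P_n)+n^{-1/2}E_{P_n}|B_n|\to0$, then $\mathsf K_n(P_n)\to0$. If moreover $\varepsilon_m(P_n)+\varepsilon_e(P_n)\to0$, then $\mathsf T_n(P_n)\to0$.*

## S2 Proofs of the main results

### Proof of Theorem 1

*Roadmap.* Each step yields one of the three products. Step 1 is the usual Cauchy–Schwarz bound. Step 2 pairs the information in one mechanism with the error in the other. Step 3 uses the tilting to pair it with the error in the same mechanism.

**Step 1: the two nuisance rates.** Lemma S1, positivity and $n\varepsilon_j^2\ge1$ give, for both $j$,

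$$\sum_iE_Q(\hat\mu_i^j-\mu_i^j)^2+\sum_iE_Q(d_i^j)^2\le Cn\varepsilon_j^2.\tag{S.2}$$

Since $b_i=(\mu_i^e-\hat\mu_i^e)d_i^m$, it follows that

$$E_Q|B_n|\le Cn\varepsilon_m\varepsilon_e.\tag{S.3}$$

Put $S^j=\sum_ih_id_i^jR_i^{j'}$. By (1), given $P$, the difference $S^j-B_n$ is a sum of martingale differences. By (S.2) its second moment is at most $Cn\varepsilon_j^2$. Hence, for both $j$,

$$E_Q|B_n|\le E_Q|S^j|+C\sqrt n\,\varepsilon_j.\tag{S.4}$$

If $\varepsilon_I=\infty$, then (S.3) proves the theorem. Otherwise fix the index $j$ that minimizes $\kappa_j(Q)$, and put $\kappa=1+\kappa_j(Q)=n\varepsilon_I^2$. Choose a joint law that comes within one of the infimum (5). Then $\mathcal K\le2\kappa$. All expectations below are under the corresponding $\mathbb Q$.

**Step 2: the information rate and $\varepsilon_{j'}$.** We have $\tilde\mu_i=E(\mu_i^j\mid\zeta,\mathcal G_i^j)$. For $u=\hat\mu_i^j$ and for $u=\bar\mu_i^j$, therefore,

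$$E(u-\mu_i^j)^2=E(u-\tilde\mu_i)^2+E(\tilde\mu_i-\mu_i^j)^2.$$

Substituting both identities into Lemma S1 and using Lemma S3(iii) gives

$$\sum_iE(\hat\mu_i^j-\tilde\mu_i)^2\le\sum_iE(\bar\mu_i^j-\tilde\mu_i)^2+16\log2\le C\kappa.$$

Now write

$$S^{j'}=\sum_ih_id_i^{j'}(A_i^j-\tilde\mu_i)+\sum_ih_id_i^{j'}(\tilde\mu_i-\hat\mu_i^j).$$

Mechanism $j'$ is part of $\zeta$, so $h_id_i^{j'}$ is $\sigma(\zeta,\mathcal G_i^j)$-measurable. The first sum therefore consists of martingale differences, and its second moment is at most $Cn\varepsilon_{j'}^2$. By Cauchy–Schwarz, the second sum has expected absolute value at most $C\varepsilon_{j'}\sqrt{n\kappa}$. With (S.4),

$$E|B_n|\le C\varepsilon_{j'}\sqrt{n\kappa}.\tag{S.5}$$

If $\varepsilon_{j'}\le\varepsilon_j$, then (S.3) and (S.5) prove the theorem.

**Step 3: the information rate and $\varepsilon_j$.** Suppose now that $\varepsilon_j=\varepsilon_*$. In particular $\varepsilon_j\le\sqrt2$. Let $S^j(\theta)=\sum_ih_id_i^j(\theta)R_i^{j'}$. Lemma S3(ii) and positivity give $E\{d_i^j-d_i^j(\theta)\}^2\le Cn^{-2}$. Thus

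$$E|S^j-S^j(\theta)|\le C,\qquad\sum_iE\,d_i^j(\theta)^2\le Cn\varepsilon_j^2.\tag{S.6}$$

Fix $k\ge1$, let $\lambda=2^k/\sqrt n$, and put $L^*=\max\{L_n^j(\theta,\lambda),L_n^j(\theta,-\lambda)\}$. By (S.1) and (S.6),

$$E\log L^*\ge\lambda E|S^j(\theta)|-C4^k\varepsilon_j^2.$$

For an upper bound, let $W=2^{-k-1}L^*/G_n^j$. Lemma S2 gives $E_{\mathbb S}W\le1$. The Donsker–Varadhan inequality and Lemma S3(i) give

$$E\log W\le\mathrm{KL}(\mathbb Q\|\mathbb S)+\log E_{\mathbb S}W\le2\kappa.$$

Also $E\log G_n^j\le\log2$, by Lemma S1 and Jensen's inequality. Both logarithms have integrable positive parts, so the two bounds may be added. We obtain

$$\lambda E|S^j(\theta)|\le2\kappa+(k+2)\log2+C4^k\varepsilon_j^2.$$

Put $\Lambda=\kappa+\log(4/\varepsilon_j)\ge2$, and choose $k\ge1$ with $\sqrt\Lambda/\varepsilon_j\le2^k\le2\sqrt\Lambda/\varepsilon_j$. The right side is then at most $C\Lambda$, so $E|S^j(\theta)|\le C\varepsilon_j\sqrt{n\Lambda}$. By (S.4) and (S.6), the same bound holds for $E|B_n|$. Together with (S.3), this proves the theorem. ∎

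### Proof of Theorem 2

Each of the three rates is at least $n^{-1/2}$. If $\sqrt n\rho(Q_n)\to0$, the two smallest rates therefore both tend to zero, and so $\varepsilon_*(Q_n)\to0$. By Theorem 1 and Jensen's inequality,

$$\int\big\{\varepsilon_*(P)+n^{-1/2}E_P|B_n|\big\}\,dQ_n(P)\to0.$$

By Markov's inequality, the integrand tends to zero uniformly on some sets $\mathcal P_n$ with $Q_n(\mathcal P_n)\to1$. Lemma S4 applies to every sequence $P_n\in\mathcal P_n$, so $\sup_{\mathcal P_n}\mathsf K_n\to0$. Since $\mathsf K_n\le1$, this proves (a). The same argument with $\varepsilon_m+\varepsilon_e$ in place of $\varepsilon_*$ proves (b).

For (c), put $\xi_i=\phi_i-\Delta^\dagger-b_i$. By (1), these are martingale differences with respect to $\mathcal F_i$ under each $P$, and their conditional fourth moments are bounded. Moreover,

$$\frac{\hat\Delta-\Delta^\dagger}{\hat c}=\frac1{\sqrt n}\sum_ih_i\xi_i+\frac{B_n}{\sqrt n}.\tag{S.7}$$

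By Theorem 1 the right side is $O_P\{1+\sqrt n\rho(Q_n)\}$. Lemma S4 gives $E_P(n\hat c^2)\le C$, and (c) follows. ∎

### Proof of Corollary 1

Split the set according to which nuisance rate is at most $\eta_n$. Suppose that along a subsequence one part has prior mass greater than $\exp(-k_n)$. Let $Q_n$ be the law of $P_\theta$ when $\theta$ follows the prior conditioned on that part.

Then $P_{-j}$ is constant, so $\kappa_j(Q_n)\le k_n$. Also $\varepsilon_*(Q_n)\le\eta_n$. Hence $\sqrt n\rho(Q_n)\le\eta_n\sqrt{1+k_n}\to0$. But $\int\mathsf K_n\,dQ_n\ge\tau$, which contradicts Theorem 2(a). ∎

### Proof of Theorem 3

*Roadmap.* We perturb both mechanisms on a region of probability of order $\bar r^2$, and couple the perturbations as much as the information budget allows. The coupling is invisible in covariate cells that hold at most one observation. In the other cells we hide it by randomizing the cell probabilities and matching moments, a technique of Wu and Yang (2016) that Zeng et al. (2024) applied to the ATE. Symbols introduced in this proof are local to it, and $C_0$ is taken sufficiently large.

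Put

$$\kappa=n\min(r_I,\bar r)^2,\qquad a=\frac{r_e}{4\bar r},\qquad b=\frac{r_m}{4\bar r},\qquad s=\frac{n\rho^2}{\bar r^2}=256\,\kappa a^2b^2,$$

$$K=\lceil\log s\rceil,\qquad N=K\lceil n\bar r^2\rceil,\qquad\tau=\tfrac12\sqrt{\kappa/N}\le\tfrac12.$$

Each of $n,\ s,\ \kappa,\ nr_m^2,\ nr_e^2$ is at least $C_0^2$. In particular $K\ge2$.

**Step 1: moment matching.** Let $x_0,\dots,x_K$ be the points where the degree-$K$ Chebyshev polynomial of $[K^{-2},1]$ alternately equals $\pm1$. Let $w_l$ be the value at zero of the Lagrange basis polynomial for $x_l$. Then $\sum_lw_l=1$, and $\sum_lw_lx_l^i=0$ for $1\le i\le K$.

The $w_l$ alternate in sign. Hence $\sum_l|w_l|$ is the absolute value of that Chebyshev polynomial at zero, which is at most $\{(K+1)/(K-1)\}^K\le9$.

Let $U=x_l$ with probability $|w_l|/(9K^2x_l)$, and let $U=0$ with the remaining probability. Put $g(x_l)=\mathrm{sign}(w_l)$ and $g(0)=0$. Then

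$$EU^2\le EU\le K^{-2},\qquad E\{Ug(U)\}=\frac1{9K^2},\qquad E\{U^ig(U)\}=0\quad(2\le i\le K+1).\tag{S.8}$$

**Step 2: the two laws.** Take the covariate space $\{0,1,\dots,N\}$. To the cells $x\ge1$ attach independent triples $(U_x,\omega_x,\sigma_x)$. Under $Q_0$ the three coordinates are independent, $U_x$ is distributed as $U$, and $\omega_x,\sigma_x$ are uniform signs. Under $Q_1$ each triple has density

$$1+\tau g(U)\,\sigma\,(\omega-2a)$$

with respect to its law under $Q_0$. This density is positive and leaves the law of $U$ unchanged.

Let $P(X=x)$ be proportional to $\lambda_x$, where $\lambda_0=2n$ and $\lambda_x=c_0KU_x$ for $x\ge1$, with $c_0=10^{-4}$. With $\omega_0=\sigma_0=0$, let the outcomes be Bernoulli and set

$$e(x)=\tfrac12+a\omega_x,\qquad m(x,0)=\tfrac12,\qquad m(x,1)=\tfrac12+b\sigma_x.$$

These values lie in $[1/4,3/4]$, so $P\in\mathcal P$. Let $\Pi_e$ and $\Pi_m$ be the uniform laws of $\omega$ and $\sigma$.

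We check the three rates. By (S.8), $E\sum_{x\ge1}\lambda_x\le2c_0n\bar r^2$, so $E\,P(X\ne0)\le c_0\bar r^2$. The predictive means are exact in cell $0$, and elsewhere they err by at most $2a$ and $2b$. Hence $\varepsilon_j^2\le1/n+r_j^2/4\le r_j^2$ under both laws.

Under $Q_0$, each mechanism follows its prior independently of the rest. Thus $\kappa_j(Q_0)=0$ and, for both $j$,

$$\kappa_j(Q_1)\le N\tau^2(1+4a^2)\le\kappa/2.$$

Here we bounded the divergence between the laws of each triple by the $\chi^2$ divergence. It follows that $\varepsilon_I\le r_I$.

**Step 3: separation.** The ATE is $\Sigma/\sum_{x\ge0}\lambda_x$, where $\Sigma=b\sum_{x\ge1}\lambda_x\sigma_x$. By (S.8), $\Sigma$ has mean $0$ under $Q_0$ and mean $-D$ under $Q_1$, where

$$D=\frac{2c_0ab\tau N}{9K}\asymp\frac{n\rho}{\sqrt K}.$$

Under both laws $\mathrm{Var}(\Sigma)\le Nb^2c_0^2$. Therefore

$$\frac{\mathrm{Var}(\Sigma)}{D^2}\le\frac{81K^2}{a^2\kappa}\le\frac{1296K^2}{s},$$

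which is small for large $C_0$. The denominator of the ATE is at least $2n$, and it exceeds $4n$ with probability at most $c_0$. Apply Chebyshev's inequality with deviation $D/8$. With probability at least $15/16$ in each case,

$$\Delta^\dagger\ge-\frac D{16n}\ \text{ under }Q_0,\qquad\Delta^\dagger\le-\frac{3D}{16n}\ \text{ under }Q_1.\tag{S.9}$$

**Step 4: indistinguishability.** Consider the experiment that draws a Poisson$(\lambda_x)$ number of pairs $(T,Y)$ from each cell. The cells are independent under both mixtures, and cell $0$ has the same law under both.

For another cell, let $W_z(\omega,\sigma)$ be the probability of a string $z$ of $k$ pairs, given its length. Put

$$q_k=E\{\exp(-\lambda)\lambda^k/k!\},\qquad q_k'=E\{g(U)\exp(-\lambda)\lambda^k/k!\},$$

where all expectations in this step are under $Q_0$. The string has probability $q_kEW_z\ge q_k16^{-k}$ under $Q_0$. Under $Q_1$ this changes by

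$$\tau q_k'\,E\{\sigma(\omega-2a)W_z\}.$$

The last expectation vanishes for $k\le1$, because $E\sigma=0$ and $E\{(\omega-2a)(1/2+a\omega)\}=0$.

For $k\ge2$, regard $W_z$ as a function of $e(x)$ and $m(x,1)$. It is a product of $k$ factors, each bounded by one together with its first and mixed derivatives. Its derivative in $m(x,1)$ is thus at most $k$ in absolute value, and its mixed derivative is at most $k^2$. The expectation is therefore bounded in absolute value by $abk^2+2abk\le2abk^2$.

There are $4^k$ strings of length $k$. Since $|q_k'|\le q_k$ and $k^4\le5^k$, the $\chi^2$ divergence for one cell is at most

$$4\tau^2a^2b^2\sum_{k\ge2}320^k|q_k'|.$$

Expand $\exp(-\lambda)$ in $q_k'$. By (S.8), all powers of $\lambda$ from $2$ to $K+1$ drop out. Since $\lambda\le c_0K$ and $i!\ge(i/3)^i$,

$$\sum_{k\ge2}320^k|q_k'|\le\sum_{i\ge K+2}\frac{(321c_0K)^i}{i!}\le8^{-K}\le s^{-2}.$$

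Summing over cells, the Kullback–Leibler divergence between the two mixtures is at most $\kappa a^2b^2s^{-2}=1/(256s)$. By Pinsker's inequality, their total variation distance is at most $1/16$.

**Step 5: conclusion.** In random order, and given its size, the Poisson sample is an independent sample from $P$. Its size is below $n$ with probability at most $2/n\le1/16$. Apply $\tilde\Delta$ to the first $n$ observations, and decide for $Q_1$ if $\tilde\Delta\le-D/(8n)$. If there are fewer than $n$ observations, decide arbitrarily.

By Step 4, this test errs with probability at least $15/32$ under one of the two laws. Under that law, (S.9) shows that $|\tilde\Delta-\Delta^\dagger|\ge D/(16n)$ with probability at least $15/32-1/8>1/4$. ∎

## S3 Proofs of the preliminary lemmas

### Proof of Lemma S1

For any $\mathcal G_i^j$-measurable $x$, the bound on the second moment of $R_i^j$ gives

$$E_P\{F(x,R_i^j)\mid\mathcal G_i^j\}\le1+\psi(x)(\mu_i^j-\hat\mu_i^j).$$

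Both $\nu_i^{j'}$ and $d_i^{j'}(\theta)$ are $\mathcal G_i^j$-measurable. Hence

$$E_P(H_i^j+G_i^{j'}\mid\mathcal G_i^j)\le H_{i-1}^j+G_{i-1}^{j'}+(\mu_i^j-\hat\mu_i^j)\Gamma_i^j.$$

The last term is nonpositive by (2). Thus $E_P(H_n^j+G_n^{j'})\le2$ for both $j$.

Next take $x=(\bar\mu_i^j-\hat\mu_i^j)/8$. By (S.1),

$$E_P\{\log F(x,R_i^j)\mid\mathcal G_i^j\}\ge x(\mu_i^j-\hat\mu_i^j)-4x^2=\tfrac1{16}\big\{(\hat\mu_i^j-\mu_i^j)^2-(\bar\mu_i^j-\mu_i^j)^2\big\}.$$

Sum over $i$ and use $E_P\log H_n^j\le\log2$. ∎

### Proof of Lemma S2

Adjoin an independent $\lambda\sim\pi$ to $\mathbb S$, and let $\mathcal H=\sigma(\zeta,\mathcal G_i^{j'},A_i^{j'})$. Under $\mathbb S$, the parameter $\theta$ enters the likelihood only through the responses $A^j$. The conditional law of $(\theta,\lambda)$ given $\mathcal H$ is therefore $\Pi_j(\cdot\mid\mathcal G_i^{j'})\otimes\pi$.

All data entering $L_i^j$ and $G_i^j$ are $\mathcal H$-measurable. By the definition of $\nu_i^j$,

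$$E_{\mathbb S}(L_i^j\mid\mathcal H)=\frac{G_i^j}{G_{i-1}^j}\,E_{\mathbb S}(L_{i-1}^j\mid\mathcal H).$$

Hence $E_{\mathbb S}(L_i^j/G_i^j)=E_{\mathbb S}(L_{i-1}^j/G_{i-1}^j)$, and the claim follows by induction. ∎

### Proof of Lemma S3

The divergence between the two laws of $(\theta,\zeta)$ is the sum of the first two terms of $\mathcal K$. By convexity, the conditional divergence of the data is at most $nE\,\mathrm{KL}(P\|P_\theta)$. The chain rule gives (i).

If two densities $f,g$ have second moments at most one, then

$$\Big\{\int y(f-g)\Big\}^2\le\int y^2(\sqrt f+\sqrt g)^2\int(\sqrt f-\sqrt g)^2\le4\,\mathrm{KL}(f\|g).$$

Applying this to the conditional laws of the response under $P$ and $P_\theta$ gives (ii).

For (iii), apply it to the conditional laws of $A_i^j$ given $(\zeta,\mathcal G_i^j)$ under $\mathbb Q$ and $\mathbb S$. Their means are $\tilde\mu_i$ and $\bar\mu_i^j$. By the chain rule, their expected divergences sum to at most the divergence between the two laws of $(\zeta,\mathcal D)$. By (i), this is at most $\mathcal K$. ∎

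### Proof of Lemma S4

**Step 1: the weights.** Put $\gamma=n^{-1/2}$ and $\sigma_i^2=E(s_i\mid\mathcal F_{i-1})$. Since $1\le|\alpha|\le1/\ell$, Assumption 2 gives $\ell\le\sigma_i^2\le C$ and $Es_i^2\le C$. By (3),

$$v_i=(1-\gamma)^{i-1}+\gamma\sum_{l<i}(1-\gamma)^{i-1-l}s_l.$$

Let $\bar v_i\in[\ell,C]$ be the same convex combination with $\sigma_l^2$ in place of $s_l$. Orthogonality of martingale differences gives $E(v_i-\bar v_i)^2\le C\gamma$. Consequently,

$$E|h_i^2v_i-1|\le P(v_i<\ell/2)\le C\gamma.$$

By Jensen's inequality, $E(n\hat c^2)\le n^{-1}\sum_iEh_i^{-2}\le C$.

Let $\Psi(v)=\int_1^v\max(u,\ell/2)^{-1}du$. Its derivative is bounded and Lipschitz, and $\Psi'(v_i)=h_i^2$. Therefore

$$\Big|\Psi(v_{n+1})-\gamma\sum_ih_i^2(s_i-v_i)\Big|\le C\gamma^2\sum_i(s_i-v_i)^2.$$

Both $|\Psi(v_{n+1})|$ and the right side have bounded expectation. Dividing by $n\gamma$ gives

$$E\Big|\frac1n\sum_ih_i^2s_i-1\Big|\le Cn^{-1/2}.\tag{S.10}$$

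**Step 2: normality.** Recall $\xi_i$ from (S.7), and note that

$$\phi_i-\bar\phi_{i-1}=\xi_i+b_i+(\Delta^\dagger-\bar\phi_{i-1}).$$

Both factors of $b_i=(\mu_i^e-\hat\mu_i^e)d_i^m$ are bounded, so (S.2) gives $\sum_iEb_i^2\le Cn\varepsilon_*^2$. Hardy's inequality states that $\sum_i(i^{-1}\sum_{l\le i}b_l)^2\le4\sum_ib_i^2$. It yields

$$\sum_iE(\bar\phi_{i-1}-\Delta^\dagger)^2\le C(1+\log n+n\varepsilon_*^2)=o(n).$$

Hence $n^{-1}\sum_iE|s_i-\xi_i^2|\to0$. By (S.10), $n^{-1}\sum_ih_i^2\xi_i^2\to1$ in probability. The fourth-moment bound also gives $E\max_ih_i^2\xi_i^2/n\to0$.

We now use McLeish (1974, Theorem 2.3). If the largest term of a martingale difference array tends to zero in $L_2$, and its sum of squares tends to one in probability, then its sum converges in law to $N(0,1)$. Since $B_n/\sqrt n\to0$ in probability, (S.7) gives $\mathsf K_n(P_n)\to0$.

**Step 3: efficiency.** Suppose both nuisance rates vanish, and put $\xi_i^\dagger=\phi_i^\dagger-\Delta^\dagger$. Its variance is $V\in[\ell,C]$. By (S.2),

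$$\frac1n\sum_iE(\xi_i-\xi_i^\dagger)^2\le C(\varepsilon_m^2+\varepsilon_e^2)\to0.$$

With Step 2, this gives

$$\frac1n\sum_iE|\sigma_i^2-V|\le\frac1n\sum_iE|s_i-(\xi_i^\dagger)^2|\to0.$$

The expression for $v_i$ then shows that

$$\frac1n\sum_iE|v_i-V|\le\frac C{n\gamma}+\frac1n\sum_iE|\sigma_i^2-V|+C\sqrt\gamma\to0.$$

The weight $h_i$ is a bounded Lipschitz function of $v_i$, so $n^{-1}\sum_iE(h_i-V^{-1/2})^2\to0$. In particular $n\hat c^2/V\to1$ in probability. By martingale orthogonality,

$$\frac1{\sqrt n}\sum_i\big(h_i\xi_i-V^{-1/2}\xi_i^\dagger\big)\to0\quad\text{in }L_2.$$

Now (S.7) gives $\hat\Delta=n^{-1}\sum_i\phi_i^\dagger+o_P(n^{-1/2})$. The two Gaussian laws in $\mathsf T_n$ thus have variance ratio tending to one and standardized mean difference tending to zero. Their total variation distance tends to zero in probability. It is bounded, so it also tends to zero in mean. ∎
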